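\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{citesep={;},square}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{Four Attention Layers for Learning on Noisy Manifolds:\\ A Short Proof of Approximation and Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regression targets depend on a high-dimensional input only through its projection onto a low-dimensional manifold. Shen, Havrilla, Lai, Cloninger and Liao proved that transformers with ReLU attention approximate and learn such targets, on a whole tube around the manifold, at rates governed by the intrinsic dimension. Their proof develops a library of arithmetic operations in order to normalize a family of ellipsoidal bump functions. We give a short proof that needs neither the library nor the bumps. We sort a net of the manifold by function value, compare the distances from the input to the net points, and evaluate one telescoping sum. The approximant is given by four formulas, each computed exactly by one attention layer. This recovers both of their theorems in the same architecture. It also lowers the depth from $O(d+\ln\ln\epsilon^{-1})$ to four and improves the dependence on the tube radius.
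\end{abstract}

\section{Introduction}

The transformer \citep{Vaswani17} is the standard architecture for language models, and it is a universal approximator \citep{Yun20}. Quantitative guarantees that avoid the curse of dimensionality require some structure in the data or in the task. For data on a manifold, such guarantees were obtained by \citet{Chen22} for feedforward networks and by \citet{Havrilla24} for transformers with ReLU attention.

\citet{Cloninger21} allowed the data to leave the manifold. Let $\M\subseteq[0,1]^D$ be a compact $d$-dimensional manifold, and let $\M(q)$ be the tube around it whose radius is a fraction $q<1$ of the local reach. They studied the approximation by feedforward networks of
\begin{equation}\label{eq:model}
f(x)=g(\pi_\M(x)),\qquad x\in\M(q),
\end{equation}
where $\pi_\M$ is the nearest-point projection and $g$ is $\alpha$-H\"older. \citet{Shen25} proved the corresponding theorems for transformers. Their proof starts from the ellipsoidal bumps of \citet{Cloninger21}, and imports the facts that these bumps are localized and that their sum is bounded above and below. It then implements the bumps and divides by their sum using a power series. This takes seven arithmetic lemmas and two propositions, which rest on three imported lemmas about token manipulation.

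In this paper we prove the same theorems by a nearest-neighbor argument.

\medskip\noindent
{\bf Approximation Theory:} Four blocks with $O(D\epsilon^{-d/\alpha}(1-q)^{-d/2})$ heads approximate $f$ uniformly to accuracy $\epsilon$ (Theorem~\ref{thm:approx}). The proof has two observations. First, every net point that is almost nearest to $x$ is close to $\pi_\M(x)$, so any number between the values of $g$ at two such points is an acceptable output. Second, once the net is sorted by the value of $g$, a telescoping sum produces such a number, however many points are tied. No normalization is needed, and all feed-forward layers are zero.

\medskip\noindent
{\bf Generalization Theory:} The empirical risk minimizer has squared error $n^{-2\alpha/(2\alpha+d)}$ up to logarithms (Theorem~\ref{thm:gen}). This follows from Theorem~\ref{thm:approx}, a count of activation patterns, and a textbook bound for least squares.

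\medskip
Several ingredients come from earlier work. The closest construction is that of \citet{Shi26}, who use the fact that differences of squared distances to net points are affine in $x$, and obtain a two-block transformer. They treat inputs on a cube or exactly on a manifold, with embedding dimension $D+4$, and softmax performs their normalization. ReLU attention has no such normalization. Neural implementations of the nearest-neighbor rule go back at least to \citet{Murphy90}. Sums of the form $\sum_j\max(a_i-a_j,0)$ are used to detect an extremal index by \citet{Safran24} and \citet{Verma26}, whose networks are correct away from ties. A uniform bound must also hold at ties, and this is the purpose of our sorted sum. It is a variant of the layer-cake formula and of the classical telescoping construction of a partition of unity \citep[Theorem~2.13]{Rudin87}. Addressing a single token by its positional encoding is the idea of the Interaction Lemma of \citet{Havrilla24}; we verify directly the easy case that we need. The count of activation patterns follows \citet{Bartlett98}, whose method was applied to hard attention by \citet{Yang26}.

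Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:proof} contains the complete proofs, and Section~\ref{sec:conclusion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $x^s$ for the $s$-th coordinate of $x$, and $\sigma(t)=\max(t,0)$.

\subsection{Manifold}

Let $\M\subset\R^D$ be a compact, connected, smooth submanifold without boundary, of dimension $d\ge1$. Its geodesic distance is $d_\M$. The volume of the unit ball in $\R^d$ is $\omega_d$.

\begin{definition}[Reach and Tubular Region]
The \emph{local reach} $\tau_\M(v)$ is the distance from $v\in\M$ to the set of points having more than one nearest point in $\M$. The \emph{reach} is $\tau_\M=\inf_v\tau_\M(v)$. For $q\in[0,1)$,
\[
\M(q)=\{v+qw:\ v\in\M,\ w\text{ normal to $\M$ at }v,\ \|w\|<\tau_\M(v)\}.
\]
\end{definition}

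We use three classical facts, valid when $\tau_\M>0$. They are the only outside results in the proof of Theorem~\ref{thm:approx}.
\begin{itemize}
\item[(G1)] If $w$ is normal to $\M$ at $v$ and $\|w\|<\tau_\M(v)$, then $v$ is the unique nearest point of $\M$ to $v+w$ \citep[Theorem~4.8(12)]{Federer59}. This is also the reason that \eqref{eq:model} is well defined.
\item[(G2)] If $z,v\in\M$ and $\|z-v\|\le\tau_\M/2$, then $d_\M(z,v)\le2\|z-v\|$ \citep[Proposition~6.3]{NSW08}.
\item[(G3)] If $z\in\M$ and $0<r\le\tau_\M/8$, the Euclidean ball of radius $r$ about $z$ meets $\M$ in a set of volume at least $\omega_d(r/2)^d$ \citep[Lemma~5.3]{NSW08}.
\end{itemize}

\subsection{Transformer Network Class}

We use the architecture of \citet{Shen25}, with their choices $d_{embed}=5$, $L_{\rm FFN}=6$ and $w_{\rm FFN}=5$. There are $\ell\ge D$ tokens, with positional encodings
\[
\I_i=(\cos t_i,\sin t_i),\qquad t_i=\frac{i\pi}{2\ell},\qquad 1\le i\le\ell .
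\]
For $y\in\R^\ell$, let $H(y)\in\R^{5\times\ell}$ have columns $h_i=(y_i,0,\cos t_i,\sin t_i,1)^\top$.

\begin{definition}[Transformer Block]
An attention head with matrices $Q,K,V\in\R^{5\times5}$ sends a matrix $H$ with columns $h_1,\dots,h_\ell$ to the matrix whose $i$-th column is
\[
\sum_{j=1}^\ell\sigma(\langle Qh_i,Kh_j\rangle)\,Vh_j .
\]
A block is a map ${\rm B}(H)=H'+{\rm FFN}(H')$ with $H'=H+{\rm MHA}(H)$. Here ${\rm MHA}$ is a sum of heads, and ${\rm FFN}$ is a ReLU network with at most $6$ layers and width $5$, applied to each column.
\end{definition}

\begin{definition}[Transformer Network Class]
A transformer $\T$ embeds $x\in\R^D$ as $H(x^1,\dots,x^D,0,\dots,0)$, applies $L_\T$ blocks, and returns the first entry of the last column. The class $\mathcal T(L_\T,m_\T,\ell,R,\kappa)$ consists of those with at most $m_\T$ heads per block, all weights in $[-\kappa,\kappa]$, and $|\T(x)|\le R$ for every $x\in\R^D$.
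\end{definition}

\section{Transformer Approximation and Generalization Theory}\label{sec:main}

\subsection{Assumptions}

The assumptions are those of \citet{Shen25}.

\begin{assumption}[Manifold]\label{as:m}
The manifold $\M$ is nonempty, $\tau_\M>0$, $q\in[0,1)$, and $\M(q)\subseteq[0,1]^D$.
\end{assumption}

\begin{assumption}[Target Function]\label{as:f}
The function $f$ has the form \eqref{eq:model}. For fixed $\alpha\in(0,1]$ and $L,R>0$, we have $|g(z)-g(z')|\le L\,d_\M(z,z')^\alpha$ and $|g(z)|\le R$ for all $z,z'\in\M$.
\end{assumption}

In our bounds, $O(\cdot)$ hides constants depending on $d,\alpha,\tau_\M,L,R,\Vol(\M)$, but not on $D,q,\epsilon,n$. The notation $\tilde O(\cdot)$ also hides logarithmic factors. The letter $C$ denotes absolute constants.

\subsection{Transformer Approximation Theory}

Given an accuracy $\epsilon\in(0,1]$, put
\begin{equation}\label{eq:scales}
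\rho=\min\{\tau_\M,(\epsilon/L)^{1/\alpha}\},\qquad
\delta=\frac{\rho\sqrt{1-q}}4,\qquad
N=\left\lceil\frac{\Vol(\M)}{\omega_d(\delta/4)^d}\right\rceil .
\end{equation}

\begin{theorem}\label{thm:approx}
Let Assumption~\ref{as:m} hold, let $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{eq:size}
L_\T\ge4,\qquad m_\T\ge DN+1,\qquad \ell\ge\max\{D,N\},\qquad \kappa\ge\max\{4\ell^2,2\delta^{-2},2R\}.
\end{equation}
Then for every $f$ satisfying Assumption~\ref{as:f} there is $\T\in\mathcal T(L_\T,m_\T,\ell,R,\kappa)$ with
\[
\sup_{x\in\M(q)}|\T(x)-f(x)|\le\epsilon .
\]
In particular, one may take $L_\T=4$ and
\[
m_\T=O\big(D\epsilon^{-\frac d\alpha}(1-q)^{-\frac d2}\big),\quad
\ell=O\big(D+\epsilon^{-\frac d\alpha}(1-q)^{-\frac d2}\big),\quad
\kappa=O\big(D^2+\epsilon^{-\frac{2d}\alpha}(1-q)^{-d}\big).
\]
\end{theorem}

This contains Theorem~1 of \citet{Shen25}, which allows $L_\T=O(d+\ln\ln\epsilon^{-1})$ and
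\[
m_\T,\ \ell=O\big(D\epsilon^{-\frac d\alpha}(1-q)^{-2d}\big),\qquad
\kappa=O\big(D^2\epsilon^{-\frac{2d+8}\alpha}(1-q)^{-2d-8}\big).
\]

\subsection{Transformer Generalization Theory}

Let $x_1,\dots,x_n$ be drawn independently from a distribution $P$ on $\M(q)$, and let
\[
\hat\T_n\in\argmin_{\T\in\mathcal T}\frac1n\sum_{i=1}^n\big(\T(x_i)-f(x_i)\big)^2 .
\]

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:m} and~\ref{as:f} hold, and let $\mathcal T=\mathcal T(L_\T,m_\T,\ell,R,\kappa)$ satisfy \eqref{eq:size} with $\epsilon=n^{-\alpha/(2\alpha+d)}$. Then
\begin{equation}\label{eq:gen}
\mathbb E\|\hat\T_n-f\|_{L^2(P)}^2\le 2n^{-\frac{2\alpha}{2\alpha+d}}
+CR^2\,m_\T L_\T^2\big(L_\T+\ln(m_\T\ell)\big)\frac{\ln(en)}n .
\end{equation}
For the smallest sizes in \eqref{eq:size}, the right side is $\tilde O\big((1-q)^{-d/2}D\,n^{-\frac{2\alpha}{2\alpha+d}}\big)$.
\end{theorem}

Theorem~2 of \citet{Shen25} uses the larger sizes $L_\T=O(d+\ln\ln n)$ and $m_\T,\ell=O(Dn^{d/(2\alpha+d)}(1-q)^{-2d})$. For these, \eqref{eq:gen} is $\tilde O\big((1-q)^{-2d}Dd^3n^{-2\alpha/(2\alpha+d)}\big)$, which is their bound with $D$ in place of $D^2$.

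\begin{remark}
The constant hidden in $m_\T$ enters the risk bound linearly, both here and in the proof of \citet{Shen25}, and we read their $\tilde O$ accordingly. Their statement lists $L$ and $R$ among the logarithmic dependencies. That cannot be meant literally, since multiplying $L$ and $R$ by $\lambda$ multiplies the minimax risk by $\lambda^2$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{One Basic Operation via Transformer}

Since $\sin t\ge 2t/\pi$ on $[0,\pi/2]$, the positional encodings record the order of the tokens:
\begin{equation}\label{eq:order}
\sin(t_i-t_j)\ge1/\ell\quad\text{if }i>j,\qquad\quad \sin(t_i-t_j)\le0\quad\text{if }i\le j .
\end{equation}
They also detect equality. Put $\Delta_{ij}=2\ell^2(1-\langle\I_i,\I_j\rangle)$. Since $2(1-\cos t)\ge\sin^2t$,
\begin{equation}\label{eq:equal}
\Delta_{ii}=0,\qquad\quad \Delta_{ij}\ge1\quad\text{if }i\ne j .
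\end{equation}

A \emph{score} is a bilinear form $\beta(h_i,h_j)$, and a \emph{value} is a linear form $\phi(h_j)$. Because every token has last entry $1$, scores may contain linear and constant terms, and values may contain a constant term.

\begin{lemma}[Overwriting the First Row]\label{lem:block}
Let $(\beta_1,\phi_1),\dots,(\beta_m,\phi_m)$ be scores and values with coefficients in $[-\kappa,\kappa]$, where $\kappa\ge4\ell^2$. There is a block with $m+1$ heads and weights in $[-\kappa,\kappa]$ that maps $H(y)$ to $H(y')$ for every $y\in\R^\ell$, where
\[
y_i'=\sum_{k=1}^m\sum_{j=1}^\ell\sigma\big(\beta_k(h_i,h_j)\big)\,\phi_k(h_j).
\]
\end{lemma}

\begin{proof}
Set ${\rm FFN}=0$. For the $k$-th head, take $K$ to be the identity and $Q$ to be the matrix of $\beta_k$. Let $V$ have first row $\phi_k$ and other rows zero. Together these heads add $y_i'$ to the first entry of token $i$. Add one more head of the same form, with score $1-\Delta_{ij}$ and value $-y_j$. By \eqref{eq:equal} it contributes $-y_i$, which cancels the old entry.
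\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

We define an approximator $\hat f$, bound its error, and then observe that it is a transformer.

\medskip\noindent
$\bullet$ {\bf Oracle Approximator}

\smallskip\noindent
Choose a maximal subset of $\M$ whose points are at Euclidean distance greater than $\delta$ from one another. Every point of $\M$ is within $\delta$ of this net. The balls of radius $\delta/2$ about the net points are disjoint, so by (G3) there are at most $N$ of them. List the net as $z_1,\dots,z_N$, with repetitions if necessary, so that the numbers $g_i=g(z_i)$ satisfy
\[
g_1\le g_2\le\dots\le g_N .
\]
Put $g_0=0$, and $z_i=z_N$ for $N<i\le\ell$. For $x\in\R^D$ and $1\le i\le\ell$, define
\begin{equation}\label{eq:four}
\begin{aligned}
a_i&=\delta^{-2}\big(\|x-z_i\|^2-\|x-z_N\|^2\big), &\qquad
b_i&=\sum_{j=1}^\ell\sigma(a_i-a_j),\\
c_i&=\ell\sum_{j=1}^\ell\sigma\big(\sin(t_i-t_j)-b_j\big), &
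\hat f(x)&=\sum_{r=1}^N(g_r-g_{r-1})\,\sigma(1-c_r).
\end{aligned}
\end{equation}
Call an index $i\le N$ \emph{almost nearest} if $b_i<1$. Informally, $c_i$ tests whether an almost nearest index comes before $i$, and the last sum telescopes until one does.

\begin{lemma}[Selection]\label{lem:select}
For every $x\in\R^D$ there are almost nearest indices $p,k$ with $g_p\le\hat f(x)\le g_k$.
\end{lemma}

\begin{proof}
Choose $k\le N$ with $z_k$ nearest to $x$, so that $b_k=0$. Let $p\le k$ be the smallest almost nearest index.

If $i\le p$, then $c_i=0$. Indeed, the terms with $j<p$ vanish because $b_j\ge1$, and those with $j\ge p$ vanish by \eqref{eq:order} and $b_j\ge0$. If $i>k$, then $c_i\ge\ell\sin(t_i-t_k)\ge1$, from the term $j=k$. Hence
\[
\hat f(x)=g_p+\sum_{p<r\le k}(g_r-g_{r-1})\,\sigma(1-c_r).
\]
In this sum the increments are nonnegative and add up to $g_k-g_p$, while $0\le\sigma(1-c_r)\le1$.
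\end{proof}

\begin{lemma}[Localization]\label{lem:local}
If $x\in\M(q)$ and $i$ is almost nearest, then $|g_i-f(x)|\le\epsilon$.
\end{lemma}

\begin{proof}
Write $x=v+qw$ with $w$ normal at $v$ and $\|w\|<\tau_\M(v)$. By (G1), the three points $x$ and $v\pm w$ project to $v$. Thus $f(x)=g(v)$, and $\|v\pm w-z\|^2\ge\|w\|^2$ for all $z\in\M$. Expanding gives Federer's inequality $2|\langle w,z-v\rangle|\le\|z-v\|^2$. Since $\|x-z\|^2-\|x-v\|^2=\|z-v\|^2-2q\langle w,z-v\rangle$, we obtain
\begin{equation}\label{eq:growth}
(1-q)\|z-v\|^2\le\|x-z\|^2-\|x-v\|^2\le(1+q)\|z-v\|^2\qquad(z\in\M).
\end{equation}
Pick $z_j$ within $\delta$ of $v$. From $a_i-a_j\le b_i<1$ we get $\|x-z_i\|^2\le\|x-z_j\|^2+\delta^2$. Applying \eqref{eq:growth} to $z_i$ and to $z_j$ gives
\[
(1-q)\|z_i-v\|^2\le(1+q)\delta^2+\delta^2\le4\delta^2=(1-q)\rho^2/4 .
\]
So $\|z_i-v\|\le\rho/2\le\tau_\M/2$. By (G2), $d_\M(z_i,v)\le\rho$, and therefore $|g_i-g(v)|\le L\rho^\alpha\le\epsilon$.
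\end{proof}

\noindent
$\bullet$ {\bf Implementing the Oracle Approximator by Transformers}

\smallskip\noindent
Apply Lemma~\ref{lem:block} four times, with the heads below. In each line $y$ is the current first row, $i$ is the query token and $j$ is the key token. The indices $r,s$ are fixed within a head.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllll}
\toprule
Block & Heads & Score & Value & New $y_i$\\
\midrule
1 & $r\le N,\ s\le D$ & $1-\Delta_{ir}-\Delta_{js}$ & $\delta^{-2}(z_r^s-z_N^s)(z_r^s+z_N^s-2y_j)$ & $a_i$\\
2 & one & $y_i-y_j$ & $1$ & $b_i$\\
3 & one & $\sin(t_i-t_j)-y_j$ & $\ell$ & $c_i$\\
4 & $r\le N$ & $1-y_j-\Delta_{jr}$ & $g_r-g_{r-1}$ & $\hat f(x)$\\
\bottomrule
\end{tabular}
\end{center}
These are valid scores: $\Delta_{ir}$, $\Delta_{js}$ and $\Delta_{jr}$ are each affine in one token, and $\sin(t_i-t_j)=\sin t_i\cos t_j-\cos t_i\sin t_j$. Their coefficients are at most $4\ell^2$ in absolute value. The coefficients of the values are at most $\max\{2\delta^{-2},\ell,2R\}$ in absolute value, because $z_r\in[0,1]^D$.

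We check the last column. In Block~1, by \eqref{eq:equal}, head $(r,s)$ has attention weight $1$ at $(i,j)=(r,s)$ and $0$ elsewhere. It therefore sends $\delta^{-2}[(x^s-z_r^s)^2-(x^s-z_N^s)^2]$ to token $r$, and summing over $s$ gives $a_r$. Each token $i>N$ receives $0$, which equals $a_i$. Blocks~2 and~3 are the definitions of $b_i$ and $c_i$. In Block~4 we have $y_j=c_j\ge0$, so head $r$ has weight $\sigma(1-c_r)$ at $j=r$ and $0$ elsewhere. Every token, and in particular the last, then holds $\hat f(x)$.

\medskip\noindent
$\bullet$ {\bf Putting the Bounds Together}

\smallskip\noindent
Each block has at most $DN+1$ heads and weights in $[-\kappa,\kappa]$. If $L_\T>4$, append blocks with zero weights, which act as the identity. The resulting transformer $\T$ equals $\hat f$ on all of $\R^D$. Lemma~\ref{lem:select} gives $|\T|\le R$ on $\R^D$, so $\T\in\mathcal T(L_\T,m_\T,\ell,R,\kappa)$. For $x\in\M(q)$, Lemmas~\ref{lem:select} and~\ref{lem:local} give
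\[
f(x)-\epsilon\le g_p\le\T(x)\le g_k\le f(x)+\epsilon .
\]
The stated orders of magnitude follow from \eqref{eq:scales}, since $\delta^{-1}=O(\epsilon^{-1/\alpha}(1-q)^{-1/2})$ and $d\ge1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:gen}}

Let ${\rm Pdim}(\mathcal T)$ be the VC dimension of the subgraphs $\{(x,u):u\le\T(x)\}$, $\T\in\mathcal T$. We use two general results.
\begin{itemize}
\item[(S1)] If the target and all functions in a class $\mathcal T$ are bounded by $R$, the least squares estimator satisfies
\[
\mathbb E\|\hat\T_n-f\|_{L^2(P)}^2\le2\inf_{\T\in\mathcal T}\|\T-f\|_{L^2(P)}^2+CR^2\,\big(1+{\rm Pdim}(\mathcal T)\big)\frac{\ln(en)}n .
\]
This is \citet[Theorem~11.5]{Gyorfi02}, applied after dividing by $R$.
\item[(S2)] If $p_1,\dots,p_U$ are polynomials of degree at most $\Gamma$ in $W\le U$ real variables, the vector $(\mathbf 1\{p_i>0\})_{i\le U}$ takes at most $2(2eU\Gamma/W)^W$ values. This is Warren's bound in the form of \citet[Theorem~8.3]{Anthony99}.
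\end{itemize}
By Theorem~\ref{thm:approx}, the infimum in (S1) is at most $\epsilon^2=n^{-2\alpha/(2\alpha+d)}$. A head has $75$ weights, and a feed-forward network has at most seven affine maps with $30$ weights each. So there are at most $W=300L_\T m_\T$ weights, and it suffices to prove
\begin{equation}\label{eq:pdim}
{\rm Pdim}(\mathcal T)\le CWL_\T\big(L_\T+\ln(m_\T\ell)\big).
\end{equation}

Suppose that $S\ge W$ pairs $(x,u)$ are shattered. Fix the depths of the feed-forward networks, for which there are at most $7^{L_\T}$ choices, and regard missing heads as zero. Evaluate the network on all $S$ inputs in rounds of sign tests. Each block needs one round for the attention scores and at most six for its feed-forward network. A last round tests whether $u-\T(x)>0$. There are at most $8L_\T$ rounds, each with at most $U=5m_\T\ell^2S$ tests.

Once the outcomes of the earlier rounds are fixed, the quantities tested in the next round are polynomials in the weights. A block raises degree $p$ to at most $(3p+3)+7$, so all degrees are at most $\Gamma=6\cdot3^{L_\T}$. Applying (S2) in each round gives
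\[
2^S\le7^{L_\T}\big(4eU\Gamma/W\big)^{8L_\T W}\le\big(400\cdot3^{L_\T}m_\T\ell^2\,S/W\big)^{8L_\T W}.
\]
Thus $\lambda=S/W$ satisfies $\lambda\le8L_\T\log_2(400\cdot3^{L_\T}m_\T\ell^2\lambda)$. Since $\log_2\lambda\le\lambda/(16L_\T)+\log_2(16L_\T)$, we conclude that $\lambda\le16L_\T\log_2(6400L_\T3^{L_\T}m_\T\ell^2)$. This proves \eqref{eq:pdim}, and hence \eqref{eq:gen}. \hfill$\Box$

\begin{remark}
If the linear embedding is also trained, add $5D\ell$ to $W$. The same $\Gamma$ works, so \eqref{eq:pdim} still holds. The two rates in Section~\ref{sec:main} grow by at most a factor of order $D$, and stay within the bound of \citet{Shen25}.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

The approximation theorem for the model \eqref{eq:model} reduces to the quadratic growth inequality \eqref{eq:growth} and the four formulas \eqref{eq:four}. The network stores only net points and function values, and uses no tangent frames or local reaches. Attention is what keeps it small, since a single head makes all $\ell^2$ distance comparisons. Like the original theorems, ours concern ReLU attention and $\alpha\le1$, and they do not address how an empirical risk minimizer is found. The selection step only places the output between two nearby function values, so faster rates for smoother targets would need a further idea.

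\end{document}
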